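# Spiked matrix-tensor estimation: large steps take gradient descent past the gradient flow threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden unit vector is observed through a noisy rank-one matrix with signal-to-noise ratio $\lambda$, and a noisy rank-one tensor of order $p$ with ratio $\nu$. Message passing finds it for $\lambda>1$, whereas gradient flow on the likelihood is predicted to need $\lambda^2>\lambda+(p-1)\nu$. We prove that this second threshold is not a barrier for gradient descent. Our algorithm uses a random start and a constant step size, with no noise and no momentum. For every $p\ge3$ and large $\nu$, it finds the signal in $O(\log n)$ steps at a value of $\lambda$ smaller by a factor approaching $\sqrt{p-1}$. For fixed $\nu$ and large $p$, it closes the whole gap to message passing, apart from a layer of width $e^{-cp}$. In this regime we also obtain closed formulas for the largest successful step size and for the final overlap.

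## 1 Introduction

Much of what is known about gradient methods in rough high-dimensional landscapes concerns the limit of infinitesimal steps. In this limit they appear to need a stronger signal than the best efficient algorithms. The standard example is the spiked matrix-tensor model [1, 2, 3]. These works leave open whether the gap persists for gradient descent at a finite step size. We show that it does not.

Let $\theta^*\in\mathbb R^n$ be a *hidden* unit vector and let $p\ge3$. The *data* are
$$Y=\lambda\,\theta^*\theta^{*T}+\sqrt\lambda\,W,\qquad \mathcal T=\nu\,\theta^{*\otimes p}+\sqrt\nu\,\Xi .$$
Here $W$ is a GOE matrix with off-diagonal variance $1/n$. The tensor $\Xi$ is independent of $W$, centered, symmetric and Gaussian, with $\mathbb E\langle\Xi,a\rangle^2=\frac pn\|a\|^2$ for all symmetric tensors $a$. This is the rotation invariant form of the model in [1, 2, 3], whose noise levels are $\Delta_2=1/\lambda$ and $\Delta_p=1/\nu$.

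Up to constants, the negative log-likelihood on the unit sphere is
$$\mathcal H(\theta)=-\tfrac12\langle\theta,Y\theta\rangle-\tfrac1p\langle\mathcal T,\theta^{\otimes p}\rangle .$$
We study projected gradient descent with step size $\eta>0$,
$$\theta_{t+1}=\frac{\theta_t-\eta\nabla\mathcal H(\theta_t)}{\|\theta_t-\eta\nabla\mathcal H(\theta_t)\|},\tag{1}$$
where $\theta_0$ is uniform on the sphere and independent of the data. Performance is measured by the overlap $q_t=\langle\theta^*,\theta_t\rangle$.

Three thresholds serve for comparison. They belong to Bayes-optimal approximate message passing (AMP) [1], to its maximum likelihood version [2], and to gradient flow [3]:
$$\lambda_{\rm AMP}=1,\qquad \lambda_{\rm ML}=\frac{1+\sqrt{1+4\nu}}2,\qquad \lambda_{\rm GF}=\frac{1+\sqrt{1+4(p-1)\nu}}2 .$$
The last one is a physics prediction for the onset of exponential growth of the overlap. An algorithm allowed to discard $\mathcal T$ reaches $\lambda_{\rm AMP}$ by diagonalizing $Y$. The question concerns a generic optimizer, which is only given $\nabla\mathcal H$.

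**Contribution:** Theorem 1 gives an explicit critical step size $\eta_c$. Under a quantitative condition on the parameters, (1) finds the signal in $O(\log n)$ steps if $\eta<\eta_c$, and fails for polynomially many steps if $\eta>\eta_c$. There are three consequences (corollary 3).

- For every $p\ge3$ and every fixed step size, the threshold is asymptotic to $\sqrt\nu$ as $\nu\to\infty$, while $\lambda_{\rm GF}\sim\sqrt{(p-1)\nu}$.
- For fixed $\nu$ and large $p$, the step $\eta=\lambda/(2\nu)$ succeeds on the whole interval $1+e^{-c_\nu p}\le\lambda\le\lambda_{\rm GF}$.
- For large $p$ and $\nu\ge p$, the same step improves on $\lambda_{\rm GF}$ by a factor of order $p/\sqrt{\ln p}$, and on $\lambda_{\rm ML}$ by a factor of order $\sqrt{p/\ln p}$.

Theorem 2 gives the overlap after recovery. To our knowledge, no published result proves recovery by gradient descent from a random start in this model below $\lambda_{\rm GF}$.

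The mechanism is that one large step moves the iterate to a point where the gradient of the tensor noise is almost independent of the past. This new Gaussian vector makes the next step equally unpredictable. The main difficulty is that the remaining dependence is small but of order one, while the signal starts at order $n^{-1/2}$. We show that, along the signal, this dependence is proportional to the signal itself, up to noise on the scale $n^{-1/2}$.

**Related Work:** The model was introduced in [1]. In [2], a numerical solution of the dynamical mean-field equations led to the conclusion that maximum likelihood AMP is strictly better than gradient flow. The formula for $\lambda_{\rm GF}$ was conjectured in [3]. Momentum was later found to accelerate the dynamics without improving its threshold [4]. In other rough landscapes, physics methods indicate that mini-batch noise helps [5, 6].

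Rigorous results exist for the tensor alone, where the signal-to-noise ratio must diverge with $n$ [7], and for the matrix alone [8, 9, 10, 11]. Bodin and Macris [8] solve gradient flow for the matrix through quadratic forms of the resolvent and a scalar change of variable that removes the normalization. We use discrete-time versions of both devices.

The idea that a large step turns the fine structure of an objective into noise is due to Kong and Tao [12], who work in fixed dimension with a vanishing small scale. Wu and Zhou [13] analyze tensor power iteration by Gaussian conditioning, a method going back to Bolthausen [14] and developed for symmetric tensors in [15]. Our effective dynamics is a noisy power method [16]. The bounds of [16] require noise that is small compared with the spectral gap, which is not the case here.

**Organization of the paper:** Section 2 states the results. Section 3 gives an exact decomposition of the tensor gradient, and section 4 turns it into approximate recursions. Section 5 solves these and proves theorem 1. The remaining proofs are in the appendices.

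Throughout, $(p,\lambda,\nu,\eta)$ are fixed as $n\to\infty$, and $\lambda>1$. "With high probability" means with probability tending to one. Tensors carry the Euclidean norm, and $a[b]$ denotes the contraction of a symmetric tensor $a$ with a tensor $b$ of lower order.

## 2 Thresholds and overlap

Let $\mu_{\rm sc}$ be the semi-circle density on $[-2,2]$. Define
$$z_{\rm e}=\frac{\eta^{-1}+2\sqrt\lambda}{\sqrt\nu},\qquad z_{\rm o}=\frac{\eta^{-1}+\lambda+1}{\sqrt\nu},\qquad \Phi(z)=\int\frac{\mu_{\rm sc}(s)\,ds}{z^2-\nu^{-1}(\eta^{-1}+\sqrt\lambda s)^2}\quad(z\ge z_{\rm e}).$$
The numbers $z_{\rm e}<z_{\rm o}$ are the limiting bulk edge and outlier of the matrix $(\eta^{-1}+Y)/\sqrt\nu$. The function $\Phi$ is continuous and strictly decreasing. Set
$$z_*=\min\{z\ge z_{\rm e}:\Phi(z)\le1\},\qquad \delta=\min\{1,|\ln(z_{\rm o}/z_*)|\}.$$
Since $z^{-2}\le\Phi(z)\le(z^2-z_{\rm e}^2)^{-1}$, we have $1\le z_*^2\le1+z_{\rm e}^2$.

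Appendix C shows that $z_{\rm o}-z_*$ has the sign of $\eta_c-\eta$, where
$$\eta_c=\frac{2\lambda(\nu-\lambda)}{(\nu-2\lambda)(\nu-\lambda-\lambda^2)}\quad\text{if }\nu>\lambda+\lambda^2,\qquad \eta_c=\infty\quad\text{otherwise.}\tag{2}$$
Thus $\delta$ measures the distance to the critical step size. The dependence between successive tensor gradients is measured by $\varepsilon(z_{\rm e})$, where
$$\varepsilon(\omega)=p\,\rho(\omega)^{p-2},\qquad \rho(\omega)=\frac{8\omega}{\sqrt{1+64\omega^2}} .$$

### 2.1 Main results

**Theorem 1 (Recovery threshold).** *There is an absolute constant $c>0$ with the following property. Let $p\ge3$ and suppose that*
$$\varepsilon(z_{\rm e})\le c\,\delta^5.\tag{3}$$

*(i) If $\eta<\eta_c$, there is $q_{\min}=q_{\min}(\lambda,\nu,\eta)>0$ such that, with high probability, $|q_t|\ge q_{\min}$ for some $t\le3\delta^{-1}\ln n$.*

*(ii) If $\eta>\eta_c$, then with high probability $|q_t|\le n^{-1/4}$ for all $t\le n^{1/10}$.*

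Neither $\delta$ nor $z_{\rm e}$ depends on $p$. Hence (3) holds for all large $p$ whenever $\eta\ne\eta_c$.

**Theorem 2 (Overlap after recovery).** *Fix $\lambda>1$, $\nu>0$ and $\eta<\eta_c$. Let $\sigma$ be the larger root of $\sigma+\lambda/\sigma=\lambda+1+2/\eta$. There are $C_1,c_1>0$ such that for all large $p$, with high probability,*
$$\Bigl|\,q_t^2-\Bigl(1-\frac1\lambda\Bigr)\Bigl(1-\frac{\nu}{\lambda(1+\sigma)}\Bigr)\Bigr|\le C_1e^{-c_1p}\qquad\text{for all }\ 4\delta^{-1}\ln n\le t\le n^{1/10}.$$
*For fixed $\ell$ and the same times, the normalized sum of the last $\ell$ iterates has squared overlap at least $1-\frac1\lambda-C_1(\ell^{-1/2}+e^{-c_1p})$.*

**Corollary 3.** *(a) Fix $p\ge3$, $\eta>0$ and $\beta>0$, and let $\lambda=\beta\sqrt\nu$. For all large $\nu$, conclusion (i) of theorem 1 holds if $\beta>1$, and conclusion (ii) holds if $\beta<1$.*

*(b) Let $\eta=\lambda/(2\nu)$ and $\kappa=1+\nu/\lambda^2+\lambda/\nu$. For an absolute constant $C$, conclusion (i) holds whenever*
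$$p\ge C\kappa\ln\frac{2\kappa\lambda}{\lambda-1}.$$

For fixed $\nu$ we have $\lambda_{\rm GF}=O(\sqrt p)$, so (b) covers $1+e^{-c_\nu p}\le\lambda\le\lambda_{\rm GF}$ once $p$ is large. For large $p$ and $\nu\ge p$, it covers $\lambda=C'\sqrt{\nu\ln p/p}$ with $C'$ absolute.

### 2.2 Discussion

Take $(\lambda,\nu)=(2,8)$. This point lies below $\lambda_{\rm ML}\approx3.37$, and hence below $\lambda_{\rm GF}$ for every $p$. Formula (2) gives $\eta_c=3$. For large $p$ and $\eta=4/3$, the squared overlap settles near $1/10$. Averaging the iterates raises it to about $1/2$, the value for the top eigenvector of $Y$.

The step size is limited on both sides. Above $\eta_c$, the noise generated by the tensor overwhelms the signal. As $\eta\to0$ at fixed $p$, condition (3) fails. Our results therefore do not contradict the prediction for gradient flow, and they do not use it.

Recovery does not require the spurious minima to become unstable. At a critical point with $-\nabla\mathcal H=\mu\theta$ and $\mu>0$, the Jacobian of (1) is $(1+\eta M)/(1+\eta\mu)$, where $M$ is the tangential part of $-\nabla^2\mathcal H$. If the spectrum of $M$ lies in $(-\mu,\mu)$, the point is attracting for every $\eta$.

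## 3 Equations of motion

Let $B=(\eta^{-1}+Y)/\sqrt\nu$ and $\phi_t=\theta_t^{\otimes(p-1)}$. Iteration (1) becomes
$$Z_t\theta_{t+1}=B\theta_t+\sqrt\nu\,q_t^{p-1}\theta^*+g_t,\qquad g_t=\Xi[\phi_t],\tag{4}$$
where $Z_t$ is the norm of the right hand side. We condition on $Y$ and consider times $t\le T=\lfloor n^{1/10}\rfloor$. In this section $\theta_0$ may be any unit vector independent of $\Xi$.

Let $\mathcal F_t$ be generated by $\theta_0,g_0,\dots,g_{t-1}$. Let $\Pi_t$ be the projection on $V_t={\rm span}(\theta_0,\dots,\theta_t)$. Gram–Schmidt orthonormalization of the tensors $\phi_t$ gives $\phi_t=\sum_{s\le t}L_{ts}e_s$, with $e_s\in V_s^{\otimes(p-1)}$ symmetric.

**Proposition 4.** *Almost surely the iterates up to time $T$ are linearly independent, and*
$$g_t=\sum_{s\le t}L_{ts}\gamma_s+(p-1)\,\psi_t[\theta_t^{\otimes(p-2)}]+r_t,\qquad \psi_t=\sum_{s<t}\langle\theta_t,\gamma_s\rangle e_s.\tag{5}$$
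*Here $\gamma_t$ is $\mathcal F_{t+1}$-measurable, its law given $\mathcal F_t$ is $\mathcal N(0,(I-\Pi_t)/n)$, and $\mathbb E\|r_t\|^2\le p(t+1)^2/n$.*

*Proof.* The tensor $G=\Xi/\sqrt p$ has covariance $I/n$ on the space of symmetric tensors. For symmetric $\phi$ of order $p-1$, put $J_\phi w=\sqrt p\,{\rm Sym}(w\otimes\phi)$. Then $g_t=J_{\phi_t}^TG$. Expanding the symmetrization gives
$$\langle J_\phi w,J_\psi w'\rangle=\langle\phi,\psi\rangle\langle w,w'\rangle+(p-1)\langle\phi[w'],\psi[w]\rangle.\tag{6}$$
In particular $\|J_{\phi_t}\|=\sqrt p$.

Let $\mathcal O_t$ be the sum of the ranges of $J_{e_0},\dots,J_{e_t}$. It is $\mathcal F_t$-measurable. Given $\mathcal F_t$, observing $g_t$ is equivalent to observing the projection of $G$ on $\mathcal O_t\ominus\mathcal O_{t-1}$. By induction, the projection of $G$ on $\mathcal O_{t-1}^\perp$ is, given $\mathcal F_t$, centered Gaussian with covariance $I/n$ on that space.

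If $w\perp V_t$, then $e_s[w]=0$ for $s\le t$. By (6), $J_{e_t}$ therefore maps $V_t^\perp$ isometrically into $\mathcal O_t\ominus\mathcal O_{t-1}$. The latter space has dimension at most $n$, so the complement of the image has dimension at most $t+1$. Split the new projection of $G$ accordingly as $J_{e_t}\gamma_t+d_t$. Then $\gamma_t$ has the stated law and is conditionally independent of $d_t$, and $\mathbb E\|d_t\|^2\le(t+1)/n$.

The range of $J_{\phi_t}$ lies in $\mathcal O_t$, so $g_t=J_{\phi_t}^T\sum_{s\le t}(J_{e_s}\gamma_s+d_s)$. Formula (6) and $\gamma_t\perp\theta_t$ give (5), with $r_t=J_{\phi_t}^T\sum_{s\le t}d_s$. The $d_s$ are orthogonal, which gives the bound on $r_t$.

Finally, $\theta_t\notin V_{t-1}$ implies $L_{tt}>0$. The term $L_{tt}\gamma_t$ then ensures that almost surely $Z_t>0$ and $\theta_{t+1}\notin V_t$. ∎

## 4 Concentration results

### 4.1 The typical event

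Let $u$ be the top unit eigenvector of $Y$. We use the following facts about the spiked GOE with $\lambda>1$, all valid in probability [17].

- The top eigenvalue tends to $\lambda+1$, and $\langle u,\theta^*\rangle^2\to1-1/\lambda$.
- The other eigenvalues have modulus at most $2\sqrt\lambda+o(1)$.
- The spectral distribution of $Y/\sqrt\lambda$ tends to $\mu_{\rm sc}$.

By passing to subsequences, we may treat $Y$ as a deterministic sequence with these properties. Nothing else about $W$ is needed.

Write $x^\perp$ for the component of $x$ orthogonal to $u$. The signal will be followed through
$$y_t=\langle u,\theta_t\rangle,\qquad Q_t=\sup_{k\ge0}|\langle w_k,\theta_t\rangle|,\qquad w_k=(B/\bar z)^k\theta^{*\perp},\quad \bar z=z_{\rm e}e^{\delta/4}.$$
Note that $|q_t-\langle u,\theta^*\rangle y_t|\le Q_t$. For large $n$, the vectors of $\mathcal W=\{u,w_0,w_1,\dots\}$ have norm at most one, and their squared norms have a bounded sum.

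Gaussian tail bounds show that, for an $\mathcal F_t$-measurable vector $x$ and a deterministic symmetric matrix $M$,
$$|\langle\gamma_t,x\rangle|\le n^{-2/5}\|x\|,\qquad |\langle\gamma_t,M\gamma_t\rangle-n^{-1}{\rm Tr}M|\le n^{-2/5}\|M\|,\tag{7}$$
except with probability $e^{-\Omega(n^{1/5})}$. We use polynomially many instances of (7). They imply that $\Gamma=[\gamma_0,\dots,\gamma_T]$ satisfies $\|\Gamma^T\Gamma-I\|=o(1)$.

Let $\mathcal A_K$ be the event that all these instances hold, that $Q_0\le K/\sqrt n$, and that
$$\|r_t\|+\Bigl(\sum_{s\le t}\langle w,\gamma_s\rangle^2\Bigr)^{1/2}\le\frac{K(t+1)^2}{\sqrt n}\qquad\text{for all }t\le T,\ w\in\mathcal W.\tag{8}$$
Markov's inequality for the second moments, summed over $t$ and $w$, gives $\mathbb P(\mathcal A_K)\ge1-O(K^{-2})-o(1)$. We work on $\mathcal A_K$ with $n$ large, and let $K\to\infty$ at the end. All $o(1)$ terms are uniform in $t\le T$.

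### 4.2 Concentration of the tensor gradient

The following proposition is proved in appendix B. Part (b) says that $g_t$ is close to a new Gaussian vector. Part (c) is the finer estimate needed along the signal.

**Proposition 5.** *Let $\omega>0$, $\rho=\rho(\omega)$ and $\varepsilon=\varepsilon(\omega)\le1/100$. Suppose that*
$$\|B\theta_s\|+\sqrt\nu|q_s|^{p-1}\le\tfrac32\omega\qquad\text{for all }s\le t.\tag{9}$$
*Then:*

*(a) for $1\le s\le t+1$ we have $\langle\theta_s,\gamma_{s-1}\rangle\ge\sqrt{1-\rho^2}\,\|\gamma_{s-1}\|$, and hence $\|\Pi_{s-1}\theta_s\|\le\rho$;*

*(b) $\|g_t-\gamma_t\|\le2\varepsilon$ and $Z_t\ge0.9$;*

*(c) for every $w\in\mathcal W$,*
$$|\langle w,g_t\rangle|\le\frac{K(t+1)^2}{\sqrt n}+2\varepsilon\Bigl(\sum_{s<t}(1+\varepsilon^2)^{t-s}\langle w,\theta_s\rangle^2\Bigr)^{1/2}.$$

### 4.3 A generating function

For $z>z_{\rm e}$, let $\mathcal R(z)$ equal $(z^2-B^2)^{-1}$ on $u^\perp$ and zero on $u$. Define
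$$P_t(z)=z^2\langle\theta_t,\mathcal R(z)\theta_t\rangle,\qquad \xi_t=Z_t\theta_{t+1}-B\theta_t-\gamma_t .$$
We have $B\mathcal RB=z^2\mathcal R-(I-uu^T)$ and $n^{-1}{\rm Tr}\,\mathcal R(z)\to\Phi(z)$. By (7), the quadratic form of $\mathcal R(z)$ at $B\theta_t+\gamma_t$ equals $P_t-1+y_t^2+\Phi(z)+o(1)$. The triangle inequality for this positive form gives
$$\Bigl|\frac{Z_t}{z}\sqrt{P_{t+1}}-\sqrt{P_t-1+y_t^2+\Phi(z)+o(1)}\Bigr|\le\|\xi_t\|\,\|\mathcal R(z)\|^{1/2}.\tag{10}$$

## 5 Solution of the recursions and threshold

*Proof of theorem 1.* Write $\rho=\rho(z_{\rm e})$, $\varepsilon=\varepsilon(z_{\rm e})$ and $\varepsilon_0=c\delta^5$, so that $\varepsilon\le\varepsilon_0$. In this proof $C$ denotes absolute constants, and $c$ is chosen small in terms of them.

Let $X_t=\max\{|y_t|,2Q_t/\delta\}$. We have $|q_t|\le2X_t$, $|q_t|^{p-1}\le4X_t^2$ and $\|B\theta_t\|\le z_{\rm e}+z_{\rm o}X_t+o(1)$. We can therefore choose $a\in(0,1)$, depending only on $(\lambda,\nu,\eta)$, such that $X_t\le a$ implies
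$$y_t^2\le\varepsilon_0,\qquad \sqrt\nu|q_t|^{p-1}\le\varepsilon_0X_t,\qquad \|B\theta_t\|+\sqrt\nu|q_t|^{p-1}\le\tfrac32z_{\rm e}.$$
Let $\tau$ be the first time at which $X_t>a$. For $t<\tau$, proposition 5 applies with $\omega=z_{\rm e}$, and $\|\xi_t\|\le3\varepsilon_0$.

Testing (4) against $\mathcal W$ gives
$$|Z_ty_{t+1}-(z_{\rm o}+o(1))y_t|\le F_t,\qquad Z_tQ_{t+1}\le\bar zQ_t+F_t,\tag{11}$$
where $F_t=\sup_{w\in\mathcal W}|\langle w,g_t\rangle|+\sqrt\nu|q_t|^{p-1}$.

*A) Products of normalizations.* Let $z\ge\max\{1,\bar z\}$. Then $z^2\|\mathcal R(z)\|\le3/\delta$. Thus $P_t\le3/\delta$ at all times, and $P_t\ge1-y_t^2\ge1/2$ for $t<\tau$.

For $t<\tau$, formula (10) shows that $z^{-1}Z_t\sqrt{P_{t+1}/P_t}$ is at most $1+C\varepsilon_0\delta^{-1/2}$ if $\Phi(z)\le1$, and at least $1-C\varepsilon_0\delta^{-1/2}$ if $\Phi(z)\ge1$. The ratios telescope, so
$$Z_s\cdots Z_{t-1}\le3\delta^{-1/2}(ze^{\delta/4})^{t-s}\qquad\text{if }\Phi(z)\le1,\ s\le t<\tau,\tag{12}$$
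$$Z_s\cdots Z_{t-1}\ge\tfrac13\delta^{1/2}(ze^{-\delta/4})^{t-s}\qquad\text{if }\Phi(z)\ge1,\ s\le t\le\tau.\tag{13}$$

*B) Growth of the signal for $\eta<\eta_c$.* Here $z_{\rm o}\ge z_*e^\delta$. Put $z_1=z_{\rm o}e^{-\delta/4}\ge1$ and change variables:
$$N_t=\prod_{s<t}\frac{z_1}{Z_s},\qquad \hat y_t=\frac{y_t}{N_t},\qquad \hat Q_t=\frac{Q_t}{N_t}.$$
Inequality (12) with $z=z_{\rm o}e^{-3\delta/4}$ gives
$$N_s\le3\delta^{-1/2}e^{-\delta(t-s)/4}N_t\qquad(s\le t<\tau).\tag{14}$$
Choose $K'>2K/\delta$ so large that $3\delta^{-1/2}e^{-\delta t/4}K(t+1)^2\le\varepsilon_0K'$ for all $t$. Define the running maximum
$$S_t=\max\Bigl\{K'/\sqrt n,\ \max_{s\le t}X_s/N_s\Bigr\}.$$
Insert $|\langle w,\theta_s\rangle|\le S_tN_s$ and (14) into proposition 5(c), and sum the geometric series. For $t<\tau$ this gives
$$F_t\le C\varepsilon_0\delta^{-1}S_tN_t\le\delta^2S_tN_t/100 .$$
Since $\bar z\le z_1e^{-\delta/2}$, the relations (11) become
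$$|\hat y_{t+1}-(e^{\delta/4}+o(1))\hat y_t|\le\frac{\delta^2}{100}S_t,\qquad \frac2\delta\hat Q_{t+1}\le\Bigl(e^{-\delta/2}+\frac\delta{50}\Bigr)S_t<S_t.\tag{15}$$

Hence only $\hat y$ can raise the running maximum. Let $t_0$ be the first time at which $|\hat y_t|\ge K'/\sqrt n$. If $t_0\le\tau$, then $S_{t_0}=|\hat y_{t_0}|$. By induction from (15), up to time $\tau$ the sign of $\hat y_t$ is then constant, $S_t=|\hat y_t|$, and
$$|\hat y_{t+1}|\ge(1+\delta/8)|\hat y_t|\qquad(t_0\le t<\tau).\tag{16}$$

We also have $S_{t+1}\le2S_t$ and $N_{t+1}\le2z_1N_t$ for $t<\tau$. So if $|y_0|\le n^{-1/4}$, then $\tau$ exceeds any fixed time $t_1$ for large $n$.

Suppose in addition that $t_0\le t_1$. By (14), $|y_t|\ge\frac13\delta^{1/2}e^{\delta t/4}K'/\sqrt n$ for $t_0\le t<\tau$. This forces $\tau\le3\delta^{-1}\ln n$. Since $S_\tau=|\hat y_\tau|$, we have
$$|y_\tau|>a,\qquad Q_\tau\le\tfrac\delta2|y_\tau|.\tag{17}$$
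Moreover $e^\delta\le z_{\rm o}/z_{\rm e}\le\sqrt\lambda$, which gives $|\langle u,\theta^*\rangle|\ge\sqrt{1-e^{-2\delta}}-o(1)\ge0.9\,\delta$. Thus $|q_\tau|\ge a\delta/4=:q_{\min}$.

*C) Escape from the initial scale.* It remains to show that $t_0\le t_1$ with probability close to one. Write $\theta_0=y_0u+\sqrt{1-y_0^2}\,v$. The unit vector $v\perp u$ is uniform and independent of $y_0$, and $\sqrt n\,y_0$ has density at most one.

Fix $v$ and $\Xi$, and let $f(y)$ be the value of $\hat y_{t_1}$ when $y_0=y$. Apply step B to the two initial vectors with $y=\pm n^{-1/4}$. Their events $\mathcal A_K$ satisfy the same probability bound and depend only on $(v,\Xi)$. Both have $t_0=0$, so (16) gives
$$f(n^{-1/4})-f(-n^{-1/4})\ge2n^{-1/4}(1+\delta/8)^{t_1}.$$

A union bound over a net shows that, with high probability, $\Xi$ has norm $O(1)$ as a multilinear form. The right hand side of (4) then has bounded first and second derivatives on the unit ball. By induction on $t\le t_1$, all trajectories with $|y|\le n^{-1/4}$ stay within $O(n^{-1/4})$ of each other and have $Z_t\ge1/2$. The chain rule gives $|f''|=O(1)$ on this interval, with a constant depending on $t_1$ but not on $n$.

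By the mean value theorem, $f'\ge\frac12(1+\delta/8)^{t_1}$ on the whole interval. Therefore
$$\mathbb P\bigl(|f(y_0)|<K'/\sqrt n\bigr)\le4K'(1+\delta/8)^{-t_1}+O(K^{-2})+o(1).$$
Outside this event $t_0\le t_1$. Letting $n$, then $t_1$, then $K$ tend to infinity proves (i).

*D) Failure for $\eta>\eta_c$.* Now $z_*\ge z_{\rm o}e^\delta$ and $\Phi(z_*)=1$. The number $z_2=z_*e^{-3\delta/4}$ is at least $\max\{\|B\|,\bar z\}$. Inequality (13) with $z=z_*$ gives, for $s<t\le\tau$,
$$\frac{z_2^{\,t-1-s}}{Z_s\cdots Z_{t-1}}\le4\delta^{-1/2}e^{-\delta(t-1-s)/2},\qquad \frac{z_2^{\,t}}{Z_0\cdots Z_{t-1}}\le4\delta^{-1/2}e^{-\delta t/2}.\tag{18}$$
Each bound has sum at most $\Lambda/4$ over the lag, where $\Lambda=48\delta^{-3/2}$. By (3) we may assume $\varepsilon\Lambda^3\le1/2$.

Let $\Theta_t=[\theta_0,\dots,\theta_t]$ and $U_t=\max\{|y_t|,Q_t\}$. With high probability $U_0\le n^{-3/10}$. We prove by induction on $t\le T$ that
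$$\|\Theta_t\|\le\Lambda,\qquad \max_{s\le t}U_s\le\tfrac12n^{-1/4}.\tag{19}$$
Assume (19) at time $t$. Then $t<\tau$. In what follows, all matrices are restricted to the times $0,\dots,t$.

Put $\mathsf C=\Theta_t^T\Theta_t$, and let $A$ be the strictly lower triangular matrix with entries $\mathsf C_{ss'}^{p-2}$. Proposition 5(a) gives $|\mathsf C_{ss'}|\le\rho$ for $s'<s$, and
$$\sum_{s'<s}\mathsf C_{ss'}^2=\|\Theta_{s-1}^T\Pi_{s-1}\theta_s\|^2\le\Lambda^2\rho^2 .$$
So the rows of $A$ have norm at most $\Lambda\varepsilon/p$.

By Cauchy–Schwarz, an entrywise product $A\circ M$ has operator norm at most the largest row norm of $A$ times the largest column norm of $M$. The columns of $\mathsf C$ have norm at most $\Lambda$. The Gram matrix of the tensors $\phi_s$ is $LL^T=I+A\circ\mathsf C+(A\circ\mathsf C)^T$, so $\|LL^T-I\|\le\varepsilon\Lambda^2\le1/2$.

The matrix $R=\Theta_t^T\Gamma L^{-1}$ is strictly lower triangular, and $\psi_s=\sum_{s'}R_{ss'}\phi_{s'}$. Its rows have norm at most $2$, and $\|R\|\le2\Lambda$. The middle term of (5) at time $s$ equals $\sum_{s'}\Sigma_{ss'}\theta_{s'}$, where $\Sigma=(p-1)A\circ R$. It follows that
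$$\|\Sigma\|\le2\varepsilon\Lambda^2,\qquad \sum_{s'}|\Sigma_{ss'}|\le2\varepsilon\Lambda.\tag{20}$$

Let $\mathsf G$ have columns $g_s+\sqrt\nu q_s^{p-1}\theta^*$. By (5), (8) and (19), $\mathsf G=\Gamma L^T+\Theta_t\Sigma^T+o(1)$ in operator norm. Hence $\|\mathsf G\|\le3$. Iterating (4) gives
$$\theta_j=\frac{B^j\theta_0}{Z_0\cdots Z_{j-1}}+\sum_{s<j}\frac{B^{j-1-s}\,\mathsf G_{\cdot s}}{Z_s\cdots Z_{j-1}}\qquad(j\le t+1).$$
The terms with lag $j-1-s=k$ form the matrix $B^k\mathsf G$ times a weighted shift. Summing over $k$ with (18) gives $\|\Theta_{t+1}\|\le\frac\Lambda4(1+\|\mathsf G\|)\le\Lambda$.

Next, (8) and (20) give $F_s\le\varepsilon\Lambda n^{-1/4}+O(n^{-3/10})$ for $s\le t$. By (11) we have $Z_sU_{s+1}\le z_2U_s+F_s$. Using (18) once more,
$$U_{t+1}\le\tfrac14\varepsilon\Lambda^2n^{-1/4}+O(n^{-3/10})\le\tfrac12n^{-1/4}.$$
This completes the induction. Since $|q_t|\le2U_t$, statement (ii) follows. ∎

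## 6 Conclusion and future work

The threshold predicted for gradient flow does not limit gradient descent, for any order $p\ge3$. A constant step size converts the roughness of the landscape into noise, and for large $p$ this is enough to come exponentially close to the AMP threshold.

Condition (3) leaves some cases open. It excludes small $p$ with moderate $\nu$, where successive tensor gradients remain strongly correlated. It also does not decide whether a tuned step attains $\lambda=1$ exactly at finite $p$. Finally, we have not studied the small steps at which the behavior should cross over to that of gradient flow.

## A Analysis of the overlap after recovery

*Proof of theorem 2.* Constants here depend only on $(\lambda,\nu,\eta)$. For large $p$, section 5 provides with high probability a time $\tau\le3\delta^{-1}\ln n$ at which $|y_\tau|>a$. Recall that $a$ does not depend on $p$.

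Apply proposition 5 with $\omega=z_{\rm o}$. We have $q_0=o(1)$, and part (a) together with (7) gives $|q_s|\le\rho(z_{\rm o})+o(1)$. For large $p$, hypothesis (9) therefore propagates to all times up to $T$. Thus
$$Z_t\theta_{t+1}=B\theta_t+\gamma_t+\xi_t,\qquad \|\xi_t\|\le\zeta,$$
where $\zeta>0$ is a constant that is exponentially small in $p$.

For $t\ge\tau$, set $x_t=\theta_t^\perp/|y_t|$ and $v_t=y_t^{-2}=1+\|x_t\|^2$. Let $\bar v=(2+a^{-2})/(1-\Phi(z_{\rm o}))$. While $v_t\le\bar v$, we have $Z_ty_{t+1}=z_{\rm o}y_t(1+O(\zeta))$. So $y_t$ keeps its sign, and
$$x_{t+1}=z_{\rm o}^{-1}(Bx_t+\sqrt{v_t}\,\gamma_t^\perp)+O(\zeta).$$
On $u^\perp$, the matrix $B/z_{\rm o}$ has norm at most some constant $b<1$. Hence
$$x_t=(B/z_{\rm o})^{t-\tau}x_\tau+\sum_{s=\tau}^{t-1}\frac{\sqrt{v_s}}{z_{\rm o}}(B/z_{\rm o})^{t-1-s}\gamma_s^\perp+O(\zeta).\tag{21}$$

Let $m_k=z_{\rm o}^{-2k-2}\nu^{-k}\int(\eta^{-1}+\sqrt\lambda s)^{2k}\mu_{\rm sc}(s)ds$. These numbers decay geometrically, and their sum is $\Phi(z_{\rm o})<1$. By (7), the cross terms between the explicit summands of (21) total $o(1)$ in the squared norm. This gives
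$$v_t=1+\sum_{s=\tau}^{t-1}m_{t-1-s}v_s+\|(B/z_{\rm o})^{t-\tau}x_\tau\|^2+O(\zeta).\tag{22}$$
For large $p$ the right hand side is at most $2+a^{-2}+\Phi(z_{\rm o})\bar v=\bar v$. By induction, (21) and (22) hold up to time $T$.

Choose $b_1\in(b,1)$ with $\sum_km_kb_1^{-k-1}<1$. Another induction in (22) gives
$$v_t=(1-\Phi(z_{\rm o}))^{-1}+O(b_1^{t-\tau})+O(\zeta).$$
For $t\ge4\delta^{-1}\ln n$ the transient is $o(1)$. At these times (7) and (21) also give $\langle\theta^*,x_t\rangle=O(\zeta)$. Therefore $q_t^2=(1-1/\lambda)(1-\Phi(z_{\rm o}))+O(\zeta)$. Formula (24) below finishes the first claim.

In a sum of $\ell$ consecutive iterates, the component along $u$ has modulus at least $\ell/\sqrt{\bar v}$. For the orthogonal component, group the terms of (21) by their lag $k$. Since $\|\Gamma\|\le2$, each group has norm $O(b^k\sqrt\ell)$. The total is $O(\sqrt\ell+\ell\zeta)$, which proves the second claim. ∎

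## B Proof of proposition 5

We prove (a) by induction. Its second assertion follows from the first, because $\gamma_{s-1}\perp V_{s-1}$. Assume (a) for $s\le t$.

*A) Bounds on the past.* The tensors $e_0,\dots,e_{t-1}$ lie in $V_{t-1}^{\otimes(p-1)}$, so
$$1-L_{tt}^2=\sum_{s<t}L_{ts}^2\le\rho^{2(p-1)}\le\varepsilon^2/9.\tag{23}$$
Also $\|\psi_t\|\le\|\Gamma\|=1+o(1)$. In any contraction with $\psi_t$, we may replace $\theta_t$ by $\Pi_{t-1}\theta_t$.

Write (5) as $g_t=L_{tt}\gamma_t+h_t+r_t$. The vector $h_t$ is $\mathcal F_t$-measurable, and
$$\|h_t\|\le(1+o(1))\bigl(\rho^{p-1}+(p-1)\rho^{p-2}\bigr)\le\varepsilon .$$
Together with (8) and (23), this gives $\|g_t-\gamma_t\|\le2\varepsilon$.

Equation (4) now reads $Z_t\theta_{t+1}=L_{tt}\gamma_t+D_t+o(1)$. Here $D_t$ is $\mathcal F_t$-measurable and $\|D_t\|\le\frac32\omega+\|h_t\|$. By (7), $\langle\gamma_t,D_t\rangle=o(1)$. Hence $Z_t\ge0.9$, which completes (b).

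Moreover, the angle between $\theta_{t+1}$ and $\gamma_t$ is acute, with tangent at most $\|D_t\|/0.9+o(1)$. Statement (a) at time $t+1$ says that this tangent is at most $8\omega$. It therefore suffices to prove $\|h_t\|\le5\omega$.

*B) The case $p\ge4$.* If $\omega\ge1/100$, then $\varepsilon\le\omega$. Otherwise $\rho\le0.08$, and $\varepsilon\le4\rho^2\le256\omega^2\le5\omega$.

*C) The case $p=3$.* Here $3\rho\le1/100$, so $\omega\le10^{-3}$. Add to the induction the bound $|\langle\theta_t,\theta_{t-1}\rangle|\le2\omega$ for $t\ge1$. We have $h_0=0$. For $t\ge1$, (a) and (23) give
$$\langle\psi_t,\phi_{t-1}\rangle=\sum_{s<t}\langle\theta_t,\gamma_s\rangle L_{t-1,s}\ge(1-\rho^2)(1-\rho^4)-\rho^2-o(1)\ge1-3\rho^2 .$$
Thus $\|\psi_t-\phi_{t-1}\|\le3\rho$. Both tensors lie in $V_{t-1}^{\otimes2}$, so $\|\psi_t[\theta_t]\|\le2\omega+3\rho^2$. It follows that $\|h_t\|\le4\omega+8\rho^2\le5\omega$.

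Furthermore $|\langle\theta_t,h_t\rangle|\le4\rho^2$, and $\gamma_t\perp\theta_t$. Hence
$$0.9\,|\langle\theta_{t+1},\theta_t\rangle|\le\tfrac32\omega+4\rho^2+o(1)\le1.8\,\omega,$$
which propagates the added bound.

*D) Proof of (c).* Since $\sum_{s\le t}L_{ts}^2=1$, the first and last terms of (5) contribute at most $K(t+1)^2/\sqrt n$ by (8). Put $M_t^2=\sum_{s<t}\|e_s[w]\|^2$. By Cauchy–Schwarz, the middle term contributes at most $(p-1)\|\Gamma\|\rho^{p-2}M_t\le\varepsilon M_t$.

Contracting $L_{tt}e_t=\phi_t-\sum_{s<t}L_{ts}e_s$ with $w$ gives $L_{tt}\|e_t[w]\|\le|\langle w,\theta_t\rangle|+\rho^{p-1}M_t$. By (23),
$$M_{t+1}^2\le(1+\varepsilon^2)M_t^2+4\langle w,\theta_t\rangle^2 .$$
Iterating from $M_0=0$ proves (c). ∎

## C Explicit formulas

*A) Derivation of (2).* For $z\ge z_{\rm e}$, let $\sigma_\pm\ge\sqrt\lambda$ solve $\sigma_\pm+\lambda/\sigma_\pm=\sqrt\nu z\pm\eta^{-1}$. The Stieltjes transform of the semi-circle law gives $\int\mu_{\rm sc}(s)(\sigma+\lambda/\sigma-\sqrt\lambda s)^{-1}ds=1/\sigma$ for $\sigma\ge\sqrt\lambda$. By partial fractions and the symmetry of $\mu_{\rm sc}$,
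$$\Phi(z)=\frac{\sqrt\nu}{2z}\Bigl(\frac1{\sigma_-}+\frac1{\sigma_+}\Bigr)=\frac\nu{\lambda+\sigma_-\sigma_+}.$$
The second equality uses $2\sqrt\nu z=(\sigma_-+\sigma_+)(1+\lambda/(\sigma_-\sigma_+))$.

At $z=z_{\rm o}$ we have $\sigma_-=\lambda$, and $\sigma_+$ is the root $\sigma>\lambda$ of theorem 2. So
$$\Phi(z_{\rm o})=\frac\nu{\lambda(1+\sigma)}.\tag{24}$$
The difference $z_{\rm o}-z_*$ has the sign of $1-\Phi(z_{\rm o})$, which is the sign of $\sigma-\sigma_c$ for $\sigma_c=\nu/\lambda-1$. If $\sigma_c\le\lambda$, this sign is positive for every $\eta$. Otherwise it is the sign of $2/\eta-(\sigma_c-1)(\sigma_c-\lambda)/\sigma_c$. This gives (2).

*B) Proof of corollary 3(a).* As $\nu\to\infty$ we have $z_{\rm e}\to0$, $z_*\to1$ and $z_{\rm o}\to\beta$. Thus $\varepsilon(z_{\rm e})\to0$ and $\delta\to\min\{1,|\ln\beta|\}$, and theorem 1 applies.

*C) Proof of corollary 3(b).* Choose $z$ so that $\sigma_-=\max\{\sqrt\lambda,\lambda/2\}$. Since $\sqrt\nu z\ge\eta^{-1}=2\nu/\lambda$ and $\sigma_+\ge\sigma_-$, we get $\Phi(z)\le\lambda/(2\sigma_-)\le1$. Hence
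$$\sqrt\nu\,(z_{\rm o}-z_*)\ge\lambda+1-\sigma_--\lambda/\sigma_-\ge\tfrac12(\sqrt\lambda-1)^2 .$$
It follows that $\eta<\eta_c$ and $\delta\ge1-z_*/z_{\rm o}\ge(1-1/\lambda)^2/(16\kappa)$.

Also $1+64z_{\rm e}^2\le512\kappa$, so $\varepsilon(z_{\rm e})\le p\,e^{-(p-2)/(1024\kappa)}$. The assumed lower bound on $p$ therefore implies (3) when $C$ is large enough. ∎
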